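\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\w}{\widehat w_p}
\newcommand{\StackSPT}{\textsc{StackSPT}\xspace}
\newcommand{\DEF}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{Stackelberg Shortest Path Tree Game,\\ Without Reduced Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a directed graph with $n$ vertices and $m$ edges, and a root from which all vertices
can be reached. A leader puts nonnegative prices on $k$ designated edges, while the other edges
have fixed positive costs. Each vertex is then served along a shortest path tree from the root,
with ties resolved in favor of the leader, who collects the prices on its path once per unit
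of demand.

Cabello (2012) proved that, for constant $k\ge 2$, after $O(m+n\log^{k-1}n)$ preprocessing time
the revenue of any choice of prices can be found in $O(\log^{k-1}n)$ time.
We give a short, self-contained proof of this theorem. The original data structure enumerates
all the trees that the priceable edges can form. Ours has one set of points per priceable edge,
and a query consists of a shortest path computation on $k+1$ vertices and $k$ range sums.
\end{abstract}

\section{Introduction}

In a \emph{Stackelberg network pricing game} a \emph{leader} announces prices for some edges of
a network, and a \emph{follower} responds by buying a cheapest subnetwork of a required kind.
The leader wants to earn as much as possible, but loses the business of edges that she makes
too expensive. The subject goes back to Labb\'e et al.~\cite{lms}, whose follower buys a path;
see van Hoesel~\cite{survey} for a survey. In the game of Cardinal et al.~\cite{mst} the follower
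buys a spanning tree. We are concerned with the game of Bil\`o et al.~\cite{bgpw}, where the
follower buys a shortest path tree, in the version with demands used by Cabello~\cite{cabello}.

\paragraph{The shortest path tree game.}
An instance of \StackSPT specifies:
\begin{itemize}
\item a directed graph $G=(V,E)$, with $|V|=n$ and $|E|=m$, and a root $r$ from which every
  vertex is reachable;
\item a set $E_P\subseteq E$ of $k$ \DEF{priceable} edges;
\item a \DEF{cost} $c(e)>0$ for each edge $e$ of $E_F:=E\setminus E_P$;
\item a \DEF{demand} $\phi(v)\ge 0$ for each vertex $v$.
\end{itemize}
A \DEF{price function} is a map $p:E_P\to\RR_{\ge 0}$, which we extend by $p(e):=0$ on $E_F$.
(Prices are positive in~\cite{cabello}; we also admit zero.) It gives each edge a length
$w_p(e)$, equal to $p(e)$ on $E_P$ and to $c(e)$ on $E_F$. Functions on edges are extended to
walks by summation. Writing $T[r,v]$ for the path from $r$ to $v$ in a tree $T$, the
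\DEF{revenue} of $p$ is
\begin{equation}\label{eq:rho}
  \rho(p) ~:=~ \max_T\, \sum_{v\in V}\phi(v)\cdot p(T[r,v]),
\end{equation}
where $T$ ranges over the shortest path trees from $r$ for the lengths $w_p$.
The goal in \StackSPT is to maximize $\rho(p)$.

\paragraph{Our result and comparison.}
Throughout, $k\ge2$ is a constant, and arithmetic operations and comparisons on real numbers
take unit time. We reprove the main theorem of Cabello~\cite[Theorem~8]{cabello}: after
$O(m+n\log^{k-1}n)$ preprocessing time, $\rho(p)$ can be evaluated for any $p$ in
$O(\log^{k-1}n)$ time. The bounds are his, and our contribution is the simpler proof.
We know of no earlier proof other than the original one.

That proof is organized around the \emph{reduced tree}, which is what remains of a shortest path
tree when its edges in $E_F$ are contracted. To make the reduced tree unique, paths are compared
by length, then by revenue, and then by a binary code of their priceable edges. One proves that
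the reduced tree is well defined, that a model graph of constant size has the same reduced tree,
and that the last priceable edge on the way to each vertex is well defined. A range searching
structure is then built for each edge of each possible reduced tree. By Cayley's formula there
are at least $k(k+1)^{k-1}$ such structures.

We observe that the arrangement of the priceable edges in the tree is irrelevant. All that
matters about a best route ending with a given priceable edge is its length and its revenue,
and these two numbers belong in the query, not in the stored points. Moreover, the revenue is a
sum of terms defined for each vertex separately, so the groups into which we split the vertices
need not come from any tree. This removes the binary code, the reduced trees, their enumeration,
and the three statements just listed (Lemmas~3--5 of~\cite{cabello}). Only $k$ range searching
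structures remain.

The tools that we keep all appear in~\cite{cabello}:
\begin{itemize}
\item Comparing paths by length and then by revenue. Our Lemma~\ref{le:sum} is a variant
  of~\cite[Lemma~2]{cabello}.
\item Replacing the stretches between priceable edges by single edges, an idea of Bouhtou et
  al.~\cite{bhkl}. We only use that this preserves distances.
\item Using differences of distances as coordinates, so that the vertices best reached through
  a given vertex are those in an orthant. This technique comes from algorithms for graphs of
  bounded treewidth; see Cabello and Knauer~\cite{ck}, Shi~\cite{shi}, and the later account by
  Bringmann et al.~\cite{bhm}.
\end{itemize}

\paragraph{Notation.}
The priceable edges are $e_1,\dots,e_k$, and $e_i$ goes from $s_i$ to $t_i$. We set $t_0:=r$.
These vertices need not be distinct. The distance from $u$ to $v$ in $G-E_P$ is
$d_\infty(u,v)$; it may be infinite, and it does not depend on the prices.
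For $U\subseteq V$, the total demand of $U$ is $\phi(U)$.

\section{Range searching}
\label{sec:range}

An \DEF{orthant} in dimension $d$ is given by one condition on each coordinate $x_j$, of the
form $x_j\le q_j$ or $x_j<q_j$ with $q_j\in\RR$. We need the same classical result as
in~\cite{cabello}, but only for orthants. We recall the usual construction, which shows that
repeated points and coordinates equal to $-\infty$ do no harm.

\begin{theorem}[\cite{bentley,willard}]\label{th:range}
Fix $d\ge2$. A list of $n$ weighted points in $(\RR\cup\{-\infty\})^d$ can be preprocessed in
$O(n\log^{d-1}n)$ time so that the total weight in any orthant can be found in
$O(\log^{d-1}n)$ time.
\end{theorem}
\begin{proof}
Place the points, sorted by last coordinate, at the leaves of a balanced binary tree. The points
satisfying the last condition form a prefix of the leaves, which one descent from the root splits
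into $O(\log n)$ subtrees.

For $d=2$, each node lists the points below it by first coordinate, merging the lists of its
children. For each prefix of its list it stores the total weight and the number of points that
came from each child. This takes $O(n\log n)$ time. The first condition selects a prefix of
every list; its size is found by binary search at the root and passed from parent to child in
$O(1)$ time. So a query takes $O(\log n)$ time. For $d>2$, each node stores the points below it
in the structure for the first $d-1$ coordinates, which multiplies both bounds by $O(\log n)$.
\end{proof}

\section{Breaking ties}
\label{sec:ties}

Fix a price function $p$, and give each edge the \DEF{weight}
\[
  \w(e) ~:=~ \bigl(w_p(e),\,-p(e)\bigr).
\]
Tuples are added coordinatewise and compared in the lexicographic order $\prec$, which is
compatible with addition. Every edge has weight $\succeq(0,0)$, so deleting a cycle from a walk
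does not increase its weight. Hence the walks from $r$ to a vertex $v$ have a minimum weight
\[
  \ell(v) ~=~ \bigl(d_p(v),\,-g_p(v)\bigr).
\]
Here $d_p(v)$ is the distance from $r$ to $v$ for the lengths $w_p$, and $g_p(v)$ is the largest
value of $p(\pi)$ over the walks $\pi$ from $r$ to $v$ of that length.

\begin{lemma}\label{le:sum}
$\rho(p)=\sum_{v\in V}\phi(v)\cdot g_p(v)$.
\end{lemma}
\begin{proof}
Every shortest path tree $T$ has $p(T[r,v])\le g_p(v)$ for all $v$, so by~\eqref{eq:rho} it
suffices to find one with equality for all $v$. Call an edge $e$ from $u$ to $v$ tight if
$\ell(u)+\w(e)=\ell(v)$. The prefixes of a minimum-weight walk from $r$ have minimum weight, so
its edges are tight. Thus all vertices are reachable from $r$ along tight edges, and there is a
spanning tree $T$ of tight edges directed away from $r$. Summing along $T[r,v]$ gives
$\w(T[r,v])=\ell(v)$, as required.
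\end{proof}

\section{The last priceable edge}
\label{sec:last}

For $1\le i\le k$, let $L_i:=\ell(s_i)+\w(e_i)$ be the minimum weight of a walk that starts at
$r$ and ends with the edge $e_i$. Let $L_0:=(0,0)$ be the weight of the empty walk.
Let $H_p$ be the directed graph on $\{0,\dots,k\}$ that has an edge from $i$ to $j$ of weight
\[
  \bigl(d_\infty(t_i,s_j),0\bigr)+\w(e_j)
\]
whenever $j\ge1$ and $d_\infty(t_i,s_j)$ is finite.

\begin{lemma}\label{le:last}
For each $j$, the distance from $0$ to $j$ in $H_p$ is $L_j$. For each $v\in V$,
\begin{equation}\label{eq:last}
  \ell(v) ~=~ \min_{0\le i\le k}\ \Bigl( L_i+\bigl(d_\infty(t_i,v),0\bigr)\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Take a walk from $r=t_0$ that ends with a priceable edge, and cut it after each priceable edge.
Each piece goes from some $t_i$ to some $s_j$ within $G-E_P$ and then crosses $e_j$. The minimum
weight of such a piece is the weight of the edge from $i$ to $j$ in $H_p$. Conversely, any walk
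from $0$ in $H_p$ expands into a concatenation of such minimum-weight pieces. This proves the
first claim.

For the second, classify the walks from $r$ to $v$ by the index $i$ of their last priceable edge,
with $i=0$ if there is none. A walk of class $i$ is an arbitrary walk from $r$ ending with $e_i$
(the empty walk if $i=0$), followed by an arbitrary walk from $t_i$ to $v$ in $G-E_P$. So the
$i$th term of~\eqref{eq:last} is the minimum weight in class $i$, and its first coordinate is
infinite if the class is empty.
\end{proof}

\section{Data structure for computing the revenue}
\label{sec:structure}

By~\eqref{eq:last}, the prices affect the vertices only through the pairs $L_0,\dots,L_k$.
It remains to add up the demands of the vertices for which a given term attains the minimum.

\begin{theorem}[Cabello~\cite{cabello}]\label{th:main}
Fix $k\ge2$. Any instance of \StackSPT with $n$ vertices and $m$ edges, $k$ of them priceable,
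can be preprocessed in $O(m+n\log^{k-1}n)$ time so that $\rho(p)$ can be computed in
$O(\log^{k-1}n)$ time for any price function $p$.
\end{theorem}
\begin{proof}
\emph{Preprocessing.} Compute $d_\infty(t_i,v)$ for all $0\le i\le k$ and $v\in V$ by $k+1$ runs
of Dijkstra's algorithm, each taking $O(m+n\log n)$ time~\cite{ft}. For $1\le i\le k$, let $X_i$
be the list that has, for each $v$ with $d_\infty(t_i,v)<\infty$, the point
\[
  \bigl(d_\infty(t_i,v)-d_\infty(t_j,v)\bigr)_{j\in\{0,\dots,k\}\setminus\{i\}}
  ~\in~ (\RR\cup\{-\infty\})^k
\]
with weight $\phi(v)$. Preprocess each $X_i$ by Theorem~\ref{th:range}. As $k\ge2$, the total
time is $O(m+n\log^{k-1}n)$.

\emph{Query.} Given $p$, build $H_p$ and compute its distances from $0$, in $O(1)$ time. By
Lemma~\ref{le:last} these are the pairs $L_i$, which we write as $L_i=(a_i,-b_i)$. Define a
partition $V_0,\dots,V_k$ of $V$ by putting $v$ in $V_i$ when $i$ is the index that minimizes
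\[
  \bigl(a_i+d_\infty(t_i,v),\ -b_i,\ i\bigr)
\]
lexicographically. The first two entries form the $i$th term of~\eqref{eq:last}, so
$g_p(v)=b_i$ for all $v\in V_i$. Since $b_0=0$, Lemma~\ref{le:sum} gives
\begin{equation}\label{eq:formula}
  \rho(p) ~=~ \sum_{i=1}^k b_i\cdot\phi(V_i).
\end{equation}
Comparing the triple of $i$ with the other $k$ triples, we see that $v\in V_i$ if and only if
$d_\infty(t_i,v)<\infty$ and
\[
  d_\infty(t_i,v)-d_\infty(t_j,v) ~\le~ a_j-a_i \qquad\text{for all } j\ne i,
\]
with strict inequality for those $j$ with $(-b_j,j)\prec(-b_i,i)$. Neither the right-hand sides
nor the choice of strict inequalities depends on $v$. Hence $\phi(V_i)$ is the weight of $X_i$ in
an orthant that we can write down in $O(1)$ time, and $k$ orthant queries
evaluate~\eqref{eq:formula} in $O(\log^{k-1}n)$ time.
\end{proof}

The theorem is applied in~\cite{cabello} to the optimization problem, through a result of
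Bil\`o et al.~\cite{bgpw} that $O(n^k)$ price functions suffice as candidates. To keep this
application self-contained too, we obtain such candidates by a standard argument; for the use of
linear programs of this kind see also van Hoesel et al.~\cite{hkmbo}.

\begin{corollary}[\cite{cabello}]\label{co:opt}
Fix $k\ge2$. If an instance of \StackSPT with $k$ priceable edges has bounded revenue, then
optimal nonnegative prices can be found in $O(m+n^k\log^{k-1}n)$ time.\footnote{With positive
prices only, an optimum need not exist. Take $e_1=(r,x)$, $e_2=(x,y)$, an edge $(r,y)$ of cost
$2$, an edge $(y,x)$ of cost $1$, and unit demands: the best revenue is $4$, and only the prices
$(2,0)$ attain it. The supremum is the same under both conventions. Indeed, for small
$\varepsilon>0$, every shortest path for the positive prices
$(1-\varepsilon)p(e_i)+\varepsilon^2$ has minimum weight $\w$, so their revenue tends to
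$\rho(p)$ as $\varepsilon\to0$.}
\end{corollary}
\begin{proof}
For a vertex $v$ and a possibly empty sequence of distinct priceable edges, link these edges into
a walk from $r$ to $v$ using shortest paths of $G-E_P$, if this is possible. Let $\Pi_v$ be the
set of the $O(1)$ walks obtained, one per sequence. By Lemma~\ref{le:last}, for every $p$ the set
$\Pi_v$ contains a walk of minimum weight $\w$ from $r$ to $v$. The length of each walk in
$\Pi_v$ is an affine function of $p\in\RR^k$, which we get in $O(1)$ time from the distances
$d_\infty(t_i,\cdot)$. Call $p\ge0$ a candidate if it is the unique solution of some $k$ of the
$O(n)$ equations
\[
  p(e)=0 \quad (e\in E_P), \qquad\qquad w_p(\pi)=w_p(\pi') \quad (v\in V;\ \pi,\pi'\in\Pi_v).
\]
By Theorem~\ref{th:main}, we can list and evaluate the $O(n^k)$ candidates in the stated time.

To see that the best candidate is optimal, take any price function $p^*$, and for each $v$ choose
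$\pi_v\in\Pi_v$ of minimum weight $\widehat w_{p^*}$. The polyhedron
\[
  Q:=\{\,p\ge0 \mid w_p(\pi_v)\le w_p(\pi) \text{ for all } v\in V,\ \pi\in\Pi_v\,\}
\]
contains $p^*$. For $p\in Q$ each $\pi_v$ has length $d_p(v)$, so by Lemma~\ref{le:sum} the
linear function $f(p):=\sum_v\phi(v)\cdot p(\pi_v)$ is at most $\rho(p)$, with equality at $p^*$.
Thus $f$ is bounded above on $Q$. As $Q$ contains no line, $f$ attains its maximum on $Q$ at a
vertex $q$. Then $q$ is a candidate and $\rho(q)\ge f(q)\ge f(p^*)=\rho(p^*)$.
\end{proof}

\end{document}
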